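\documentclass[twocolumn,amsmath,amssymb]{revtex4-1}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\mo}{m_{\mathrm{o}}}
\newcommand{\mf}{m_{\mathrm{f}}}
\newcommand{\Uo}{U_{\mathrm{o}}}
\newcommand{\Uf}{U_{\mathrm{f}}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Optimal protocols and optimal transport from one fluctuation relation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Aurell, Mej\'ia-Monasterio and Muratore-Ginanneschi found that the
protocols of least mean heat or work in overdamped Langevin dynamics
are governed by Burgers equation and mass transport. We prove this by
applying Jensen's inequality to one ratio of path weights. The density
generated by a competing protocol at intermediate times never appears,
and neither do the entropy production rate and the Benamou--Brenier
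formula. The proof covers smooth, non-explosive protocols in
$\mathbb{R}^d$ with integrable cost, whose end states are smooth and
positive with finite entropy and variance. For the heat it gives
existence, uniqueness and the minimal value. For the work, with the end
potentials prescribed, it gives a necessary and sufficient condition
for a minimum.
\end{abstract}

\maketitle

Fluctuation relations give the quickest route to the second law for a
small driven system. From Jarzynski's equality~\cite{J97}
\begin{equation}
\av{e^{-\beta W}}=e^{-\beta\Delta F}\ ,
\end{equation}
where $\beta$ is the inverse temperature, Jensen's inequality shows at
once that the mean work is at least the free energy difference. In
finite time this bound is in general out of reach, and one asks for
the best protocol. Schmiedl and Seifert found it for harmonic
traps~\cite{SS07}. Aurell, Mej\'ia-Monasterio and
Muratore-Ginanneschi~\cite{AMM11} allowed arbitrary potentials. Their
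main result is that the optimal protocol is built from a solution of
Burgers equation and the density it transports, and that the optimal
dissipation is a quadratic transport cost.

The derivation in~\cite{AMM11} is a stationarity argument in dynamic
programming. The simplest proof of minimality known to us is that of
Aurell \emph{et al.}~\cite{AGMMM12}; see also~\cite{DS19,CGT20}. It
takes the Fokker--Planck density of an arbitrary protocol,
differentiates its entropy, and integrates by parts to write the
entropy production as the kinetic energy of the current velocity. It
then bounds this energy along the flow of that velocity, following
Benamou and Brenier~\cite{BB00}. For every competing protocol the
density must be smooth and positive, the boundary terms must vanish
and the flow must not blow up; in~\cite{AGMMM12} these are
assumptions. Completing a square with a Hamilton--Jacobi solution, as
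in~\cite{CGP16}, avoids the flow but not the preceding steps.

In this Letter we replace all of these steps by Jensen's inequality.
We compare a protocol $U$ with the time reversal of $U+2\psi$ and
write the logarithm of the ratio of their path weights in two ways.
Burgers equation cancels a term in the first expression, which gives
the lower bound. The transport equation cancels a term in the second,
which gives the optimal protocol and its uniqueness. Heat and work
follow from the same inequality.

The ratio itself is known. It is the escorted work of Vaikuntanathan
and Jarzynski~\cite{VJ08}, who also observed that perfect escorting
removes its fluctuations. Its interpretation by unequal forward and
backward protocols, in the manner of~\cite{C00,ChG08}, is
in~\cite{ZKD23,VPBN23}, and related families of work-like quantities
are studied in~\cite{LJ26}. Those works concern sampling and free
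energy estimates. What we add is the choice of a Burgers field as the
escort, and the resulting proof. Besides textbook facts on diffusions
we quote one theorem, the solvability of the static Monge--Amp\`ere
equation. It only supplies the shock-free solution which~\cite{AMM11}
presupposes, and~\cite{AGMMM12} needs it as well.

%----------------------------------------------------------------------
{\it Heat, work and admissible protocols:}
The state $\xi_t\in\Rd$ of a system with mobility $1/\tau$ obeys, for
$0\le t\le T$,
\begin{equation}\label{sde}
\rd\xi_t=-\frac1\tau\nabla U(\xi_t,t)\,\rd t
+\sqrt{\frac{2}{\beta\tau}}\,\rd w_t\ ,
\end{equation}
where $w$ is a standard Wiener process. Measuring energy in units of
$1/\beta$ and rescaling time by $\beta\tau$, we set $\beta=\tau=1$. A
\emph{protocol} $U$ is a smooth function on $\Rd\times[0,T]$. For any
such function $f$ put $f_t=f(\cdot,t)$ and
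\begin{equation}
[f]=f_T(\xi_T)-f_0(\xi_0)\ ,\quad
q(f)=\int\partial_tf\,\rd t-[f]\ .
\end{equation}
Time integrals run over $[0,T]$ and are taken along the path. Note
that $q(f)$ is defined for every continuous path, and equals the
Stratonovich integral $-\int\nabla f\circ\rd\xi$ for a diffusion. The
released heat and the work are~\cite{S98}
\begin{equation}\label{QW}
\delta Q=q(U)\ ,\quad
\delta W=\delta Q+\Uf(\xi_T)-\Uo(\xi_0)\ .
\end{equation}
Here $\Uo$ and $\Uf$ are the prescribed potentials before and after
the control interval, so the work includes the jumps at both ends.

Call a probability density $m$ \emph{regular} if it is smooth and
positive and $\int(|x|^2+|\ln m|)\,m<\infty$. Its entropy is
$S(m)=-\int m\ln m$. We fix a regular density $\mo$ for $\xi_0$. A
protocol is \emph{admissible} if the solution of (\ref{sde}) does not
explode on $[0,T]$, the heat $\delta Q$ is integrable, and $\xi_T$ has
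a regular density. No growth condition is imposed on $U$.

%----------------------------------------------------------------------
{\it Burgers equation from a fluctuation relation:}
Let $\mathbb{W}$ be the law of the free path $x+\sqrt2\,w_t$,
integrated over $x$ with Lebesgue measure. It is invariant under time
reversal because the heat kernel is symmetric. Relative to
$\mathbb{W}$, the paths of (\ref{sde}) that survive until $T$ have the
weight
\begin{equation}\label{F}
\begin{split}
P&=\mo(\xi_0)\,e^{q(U)/2+s(U)}\ ,\\
s(U)&=\int\big(\tfrac12\nabla^2U-\tfrac14|\nabla U|^2\big)\rd t\ .
\end{split}
\end{equation}
For compactly supported $U$ this is Girsanov's formula~\cite{KS91} in
Stratonovich form. For general $U$, restrict to the paths that stay in
a ball and let its radius grow.

Take smooth functions $\psi$ and $\rho=e^R$ on $\Rd\times[0,T]$, with
$\rho_0=\mo$ and $\rho_T$ a regular density. Start a second process
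from $\rho_T$, drive it by $U+2\psi$ run backwards in time, and
reverse its paths. Reversal changes the sign of $q$ and preserves $s$,
so these paths have the weight
\begin{equation}\label{B}
\tilde P=\rho_T(\xi_T)\,e^{-q(U+2\psi)/2+s(U+2\psi)}\ .
\end{equation}
The second process may explode, but this only loses mass: the marginal
of $\xi_T$ under $\tilde P$ is at most $\rho_T$. Hence
\begin{equation}\label{FR}
\av{e^{-\Lambda}}\le1\ ,\qquad\Lambda=\ln(P/\tilde P)\ ,
\end{equation}
and, dividing (\ref{F}) by (\ref{B}),
\begin{equation}\label{L}
\Lambda=q(U+\psi)-[R]
+\!\int\!\big(\nabla\psi\cdot\nabla(U+\psi)-\nabla^2\psi\big)\rd t\ .
\end{equation}

We rewrite (\ref{L}) using two functions from~\cite{AMM11},
\begin{equation}\label{AU}
A=-R-2\psi\ ,\qquad U_*=-R-\psi\ .
\end{equation}
First, with $M=\sqrt2\int\nabla\psi\cdot\rd w$, It\^o's formula reads
$\int(\nabla\psi\cdot\nabla U-\nabla^2\psi)\,\rd t=q(\psi)+M$.
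Therefore
\begin{equation}\label{L1}
\Lambda=\delta Q+[A]+M
+\int\big(2\partial_t\psi+|\nabla\psi|^2\big)\rd t\ .
\end{equation}
Second, put $u=U-U_*$ and substitute $U+\psi=u-R$ in (\ref{L}). On
every continuous path this gives
\begin{equation}\label{L2}
\begin{split}
\Lambda={}&\int\big(\partial_tu+\nabla\psi\cdot\nabla u\big)\rd t-[u]\\
&-\int\frac{\partial_t\rho+\nabla\cdot(\rho\nabla\psi)}{\rho}\,\rd t\ .
\end{split}
\end{equation}
The last terms of (\ref{L1}) and (\ref{L2}) vanish if, respectively,
\begin{eqnarray}
&&\partial_t\psi+\tfrac12|\nabla\psi|^2=0\ ,\label{burgers}\\
&&\partial_t\rho+\nabla\cdot(\rho\nabla\psi)=0\ .\label{transport}
\end{eqnarray}
These are the Burgers and transport equations of~\cite{AMM11}. When
both hold we call $(\psi,\rho)$ a \emph{Burgers pair}, and we assume
this from now on.

%----------------------------------------------------------------------
{\it Free streaming and the quadratic cost:}
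We recall the classical properties of such a pair. By the gradient of
(\ref{burgers}), the integral curves of $\nabla\psi$, or
characteristics, have constant velocity. They therefore exist on all
of $[0,T]$, and by (\ref{transport}) they carry $\rho_0$ to $\rho_t$.
The one that ends at $y$ starts at $\nabla\Psi(y)$, where
\begin{equation}\label{Psi}
\Psi(y)=\tfrac12|y|^2-T\psi_T(y)\ .
\end{equation}
Conservation of mass is then the Monge--Amp\`ere equation
\begin{equation}\label{MA}
\mo(\nabla\Psi)\,\det(\partial_i\partial_j\Psi)=\rho_T\ .
\end{equation}
Along any line traversed with constant velocity $p$, (\ref{burgers})
gives $2\,\rd\psi/\rd t=|p|^2-|p-\nabla\psi|^2$. Thus
\begin{equation}\label{line}
2\psi_T(y)-2\psi_0(x)\le|y-x|^2/T\ ,
\end{equation}
with equality exactly when $x=\nabla\Psi(y)$. For such $x$ and $y$ it
follows that
\[
\psi_T(0)-\frac{|x|^2}{2T}\le\psi_0(x)\le\psi_T(y)
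\le\psi_0(0)+\frac{|y|^2}{2T}\ ,
\]
so $\psi_0\rho_0$ and $\psi_T\rho_T$ are integrable. Now average
(\ref{line}) over any joint law of $(x,y)$ with marginals $\rho_0$ and
$\rho_T$. The left side does not depend on the choice. Hence
$x=\nabla\Psi(y)$ is the unique coupling of least mean $|y-x|^2$, and
its cost $\K=\int|y-\nabla\Psi|^2\rho_T$ satisfies
\begin{equation}\label{K}
\frac{\K}{T}=2\!\int(\psi_T\rho_T-\psi_0\rho_0)\,\rd x
=\iint|\nabla\psi|^2\rho\,\rd x\,\rd t\ .
\end{equation}

%----------------------------------------------------------------------
{\it The optimal protocol:}
We use two facts that would be immediate for bounded gradients. They
are proved in general at the end of the Letter.

(a) If $U$ is admissible and $A_T(\xi_T)$ is integrable, then $M$ is
integrable and $\av{M}=0$.

(b) The process driven by $U_*$ does not explode.

Let $U$ be as in (a). By (\ref{L1}) and (\ref{FR}),
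\begin{equation}\label{jensen}
\av{\delta Q+[A]}=\av{\Lambda}\ge\av{1-e^{-\Lambda}}\ge0\ .
\end{equation}

If the left side is zero, then $\Lambda=0$ almost surely. By
(\ref{L2}), $\Lambda$ is a continuous function of the path in the
uniform norm. Since $P>0$ and $\mathbb{W}$ charges every nonempty open
set, $\Lambda$ vanishes on all continuous paths. Take the path that
follows a characteristic up to $(x,t)$, goes straight to
$(y,t+\epsilon)$, and follows a characteristic from there. On
characteristics the first integrand in (\ref{L2}) is $\rd u/\rd t$, so
$0=\Lambda=u(x,t)-u(y,t)+O(\epsilon)$. Thus $u$ depends on time only.

Conversely, let $U=U_*$; adding a function of time changes neither the
process nor the heat. Then (\ref{L2}) gives $P=\tilde P$. The law of
$\xi_T$ is therefore at most $\rho_T$, and by (b) it equals $\rho_T$.
The same argument on $[0,t]$ shows that $\xi_t$ has density $\rho_t$.
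So $M$ has mean zero and variance $2\K/T$ by (\ref{K}), and
$\delta Q=-[A]-M$ by (\ref{L1}). We have proved our basic result.

\textbf{Theorem 1.} \emph{Let $(\psi,\rho)$ be a Burgers pair, smooth
and with regular end states. Then $U_*=-\ln\rho-\psi$ is admissible
and drives the system through the densities $\rho_t$. Every admissible
$U$ for which $A_T(\xi_T)$ is integrable satisfies}
\begin{equation}\label{master}
\av{\delta Q}\ge\av{A_0(\xi_0)-A_T(\xi_T)}\ ,
\end{equation}
\emph{with equality if and only if $U-U_*$ depends on time only.}

%----------------------------------------------------------------------
{\it Least heat between two given states:}
Prescribe a regular final density $\mf$. If $\rho_T=\mf$, then by
(\ref{K}) the right side of (\ref{master}) equals $-\Delta S+\K/T$ for
every competitor, where $\Delta S=S(\mf)-S(\mo)$. It remains to
exhibit one such pair.

Here we quote the static theorem. \emph{For any two smooth positive
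probability densities $\mf,\mo$ on $\Rd$ there is a smooth convex
$\Psi$ whose gradient is a diffeomorphism of $\Rd$ carrying $\mf$ to
$\mo$.} For $d=1$ one matches the distribution functions. For $d\ge2$
the map is that of Brenier and McCann~\cite{B91}, and its smoothness
is Caffarelli's theory in the form of~\cite[Theorem 1]{CF19}.

The pair is the usual linear interpolation~\cite{M97,BB00}. Define
$\psi_T$ by (\ref{Psi}), let $v=\nabla\psi_T$, and put
\[
\gamma_t(y)=y-(T-t)\,v(y)
=\frac tT\,y+\Big(1-\frac tT\Big)\nabla\Psi(y)\ .
\]
Each $\gamma_t$ is a diffeomorphism, since $\gamma_0=\nabla\Psi$ and
for $t>0$ it is the gradient of a uniformly convex function. Let
$\rho_t$ be the image of $\mf$ under $\gamma_t$, and set
\[
\psi(\gamma_t(y),t)=\psi_T(y)-\tfrac12(T-t)\,|v(y)|^2\ .
\]
Differentiating in $y$ gives $\nabla\psi(\gamma_t(y),t)=v(y)$, hence
(\ref{transport}). Differentiating in $t$ then gives (\ref{burgers}).
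Theorem~1 now yields the result for the heat, whose value we state in
the original units.

\textbf{Theorem 2.} \emph{Any two regular densities $\mo,\mf$ are
joined by a Burgers pair. Up to a function of time, its protocol $U_*$
is the only minimizer of the mean heat among admissible protocols
leading from $\mo$ to $\mf$, and}
\begin{equation}\label{minQ}
\av{\delta Q}_{\min}=-\frac{\Delta S}{\beta}+\frac{\tau}{T}\,\K\ .
\end{equation}
\emph{Here $\K$ is the least mean square displacement over all
couplings of $\mo$ and $\mf$. It is attained only by the inverse
Lagrangian map $\nabla\Psi$, which solves (\ref{MA}).}

%----------------------------------------------------------------------
{\it Least work with a given final potential:}
Now leave the final state free. Let $\Uf$ be smooth and $\Uo\mo$
integrable. The competitors are the admissible protocols with
$\Uf(\xi_T)$ integrable. Suppose a Burgers pair meets the final
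condition of~\cite{AMM11},
\begin{equation}\label{bc}
\Uf=A_T=-R_T-2\psi_T\ .
\end{equation}
By (\ref{QW}), inequality (\ref{master}) becomes
$\av{\delta W}\ge\int(A_0-\Uo)\,\mo$. The right side is independent of
the protocol, so $U_*$ is optimal.

Conversely, a minimizer of the work also minimizes the heat for its
own final state $\mf$. By Theorem~2 it comes from a Burgers pair. To
obtain (\ref{bc}) we vary $\mf$ as in~\cite{JKO98}, by the map
$y\mapsto y+\epsilon\eta(y)$ with $\eta$ smooth and compactly
supported. For small $|\epsilon|$ the new state is regular. By
Theorem~2 it can be reached with mean work at most
\begin{multline*}
\int\Big\{\Uf(y+\epsilon\eta)-\ln\det(1+\epsilon\nabla\eta)\\
+\frac{|y+\epsilon\eta-\nabla\Psi|^2}{T}\Big\}\mf\,\rd y
-\Delta S-\int\Uo\mo\ .
\end{multline*}
At $\epsilon=0$ this is the minimal work, so its derivative vanishes
there: $\int\mf\,\eta\cdot\nabla(\Uf+R_T+2\psi_T)=0$. As $\eta$ is
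arbitrary, (\ref{bc}) holds after adding a constant to $\psi$.

\textbf{Theorem 3.} \emph{Let $\mo$ be regular, $\Uo\mo$ integrable
and $\Uf$ smooth. A protocol minimizes the mean work among admissible
protocols with integrable work if and only if, up to a function of
time, it is the protocol $U_*$ of a Burgers pair satisfying
(\ref{bc}). It is then unique in the same sense, and the minimum is
$\int\Uf\rho_T-\int\Uo\mo$ plus the heat (\ref{minQ}) for
$\mf=\rho_T$.}

As in~\cite{AMM11}, solvability of (\ref{bc}) for every $\Uf$ is not
part of the statement. As an example, let $\mo$ be the standard
Gaussian and $\Uf=c\,|x-a|^2/2$ with $c>0$. Taking
$\nabla\Psi=(y-\mu)/\sigma$, the gradient of (\ref{bc}) reads
\[
c\,(y-a)=\frac{y-\mu}{\sigma^2}
-\frac2T\Big(y-\frac{y-\mu}{\sigma}\Big)\ .
\]
It is solved by $\mu=cTa/(cT+2)$ and
$\sigma=T/(\sqrt{1+2T+cT^2}-1)$, the values found in~\cite{AMM11} for
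prescribed end potentials. That paper also considers conventions in
which $\Uo$ and $\Uf$ in (\ref{QW}) are mixed with the end values of
$U$. Adding a function of time to $U$ then shifts the work by any
amount, so an unconstrained minimum can exist only in the convention
used here.

%----------------------------------------------------------------------
{\it Unbounded forces:}
To prove (a), let $I=\int|\nabla\psi|^2\,\rd t$. The quadratic
variation of $M$ is $2I$, so it suffices to show $\av{I}<\infty$. The
exponential supermartingale gives $\av{e^N}\le1$ for $N=M/4-I/16$.
Relations (\ref{FR}) and (\ref{L1}) hold for any smooth $\psi$.
Applied to $\psi/4$ they give $\av{e^{-\Lambda'}}\le1$, where by
(\ref{burgers})
\[
\Lambda'=\delta Q+[A]+\tfrac32[\psi]+N-\tfrac18I\ .
\]
Using (\ref{line}) and $z\le e^z$ we obtain
\[
\tfrac18I\le\delta Q+[A]+\frac{3\,|\xi_T-\xi_0|^2}{4T}
+e^{N}+e^{-\Lambda'}\ ,
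\]
and every term on the right is integrable.

For (b) we use a cutoff estimate of the kind introduced by
Gaffney~\cite{G59}. In the ball $|x|<3r$ let $h$ be the classical
solution~\cite{F75} of the backward equation of $U_*$,
\[
\partial_th+\nabla\psi\cdot\nabla h
+\rho^{-1}\nabla\cdot(\rho\nabla h)=0\ ,
\]
with $h=1$ on the boundary. Choose $h_T$ smooth, with values in
$[0,1]$, equal to $0$ for $|x|\le2r$ and to $1$ near the boundary.
Then $0\le h\le1$. By It\^o's formula $h_0(x)$ is at least the
probability of leaving the ball by time $T$ when starting from $x$,
hence at least the probability $\pi(x)$ of explosion. Take a smooth
$0\le\chi\le1$ equal to $1$ for $|x|\le r$ and to $0$ for $|x|\ge2r$,
with $|\nabla\chi|\le2/r$. By (\ref{transport}),
\begin{multline*}
\frac{\rd}{\rd t}\int\chi^2h^2\rho\,\rd x
=2\int\Big(|\nabla(\chi h)|^2-h^2|\nabla\chi|^2\\
+h^2\chi\,\nabla\chi\cdot\nabla\psi\Big)\rho\,\rd x\ .
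\end{multline*}
Drop the first term on the right and integrate in time. Since
$\chi h_T=0$, and $\iint|\nabla\psi|\rho\le\sqrt{\K}$ by (\ref{K}),
\[
\int_{|x|\le r}\pi^2\,\mo\,\rd x
\le\frac{8T}{r^2}+\frac{4\sqrt{\K}}{r}\ .
\]
Letting $r\to\infty$ gives $\pi=0$ almost everywhere, which is (b).

%----------------------------------------------------------------------
In summary, for smooth admissible protocols between regular states,
the sharp finite-time bounds on heat and work have the same proof as
the second law, once the backward protocol is shifted by twice a
Burgers potential. Burgers equation reduces the mean effect of the
shift to a boundary term. The transport equation makes the forward and
backward path weights coincide for $U_*$, and this is why $U_*$ attains
the bound.

\end{document}
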